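# One multiplier for all critical directions: generic second-order conditions for nonsmooth multiobjective problems with inclusion constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the second-order multiplier rule of Taa for multiobjective problems with an inclusion constraint and a set constraint in separable Banach spaces. The parameters are the reference point of a scalarization and the right-hand side of the inclusion. Outside an Aronszajn null set of parameters, the three convexity assumptions and the core assumption of that rule can be deleted, and one multiplier serves all critical directions along which the constraint is metrically regular. If the problem is calm, one multiplier serves all critical directions. When the parameter space has finite dimension $m\ge1$ and adjacent tangent sets are used, the exceptional set has Hausdorff dimension at most $m-c_m$, where $c_m>0$ depends only on $m$. For $m=1$ this set is countable. For $m\ge2$ its dimension can come arbitrarily close to $m-1/m$, even for a polynomial objective on a compact convex subset of a Hilbert space.

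**Keywords** Vector optimization · Second-order tangent sets · Lagrange multipliers · Generic optimality conditions · Hausdorff dimension

## 1 Introduction

Second-order multiplier rules usually have two limitations: they need convexity of the second-order data, and the multiplier changes with the critical direction. Both appear in the results of Jiménez and Novo [10] and Taa [17] for vector problems, which use the tangent sets of Penot [13].

For smooth scalar problems in finite dimensions, Gfrerer, Ye and Zhou [7] removed convexity under directional metric subregularity. Their multiplier still depends on the direction, and the support function of the second-order tangent set is replaced by a smaller quantity. The full support function is recovered under a nondegeneracy condition; see also [1, Proposition 2.14].

We consider the problems

$$(VP_z):\qquad \text{Minimize } f(x)\quad\text{subject to } x\in C \text{ and } z\in F(x),$$

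where $f:X\to Y$, $C\subset X$, $F:X\rightrightarrows Z$, and $Y$ is ordered by a convex cone $Y^+$ with nonempty interior. The main multiplier rule of [17], Theorem 3.2 there, concerns a local weak efficient solution and one critical direction. It assumes that $f$ is second-order Hadamard directionally differentiable and that $F$ is pseudo-Lipschitzian and directionally metrically regular. It also assumes that

1. $C$ is convex;
2. the second-order contingent derivative of $F$ has convex graph;
3. zero is in the core of the image, under that derivative, of the second-order tangent set to $C$;
4. the joint second-order image of $(f+\operatorname{Int}Y^+,F)$ is convex.

We show that in separable spaces these four assumptions, and the dependence on the direction, matter only on a small set of parameters. A parameter consists of $z$ and of a reference point that locates the solution on the efficient frontier.

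- Outside an Aronszajn null set, one multiplier works for all metrically regular critical directions, and for all critical directions if the problem is calm. No convexity of the data is needed, and the full contingent sets are allowed (Theorem 3.1 and Corollary 3.1).
- If $m=\dim Y+\dim Z-1$ is finite and positive and adjacent sets are used, the exceptional set has dimension at most $m-c_m$. The constant $c_m>0$ is independent of the data and of $X$ (Theorem 3.2).
- For constraints of inequality type with $Y$ and $Z$ finite dimensional, both statements hold in Fritz John form without any constraint qualification (Corollary 3.2).
- The constant $c_m$ cannot exceed $1/m$ (Theorem 4.1). For contingent sets there is no dimension bound of this kind, already when $m=1$ (Example 4.1).

Generic second-order conditions were obtained by Spingarn and Rockafellar [16] for sufficiently smooth programs and by Drusvyatskiy, Ioffe and Lewis [5] for semialgebraic ones. These results are finite dimensional and rest on theorems of Sard type. Such theorems are unavailable for our data, and fail in Hilbert space even for smooth functions [11].

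Taking multipliers from the value function is a classical idea, due in this context to Clarke [3] and Rockafellar [15]. Theorem 3.1 adapts it to pointwise and directional hypotheses, under which the value function is not assumed locally Lipschitzian.

The main new ingredient is the dimension estimate. The closest results known to us are the theorems of Preiss and Zajíček [14] and Ioffe [9] on typical linearity or convexity of directional derivatives. Their exceptional sets are small in the sense of porosity or category, which does not exclude full dimension. We use instead a power saving in a combinatorial problem. It resembles the saving of Gowers and Long [8] for increasing sequences of triples, but we do not use their result.

Our statements are generic. They say nothing about a prescribed exceptional parameter, and Theorem 4.1 shows that exceptional parameters exist. We do not determine the best $c_m$ for $m\ge2$.

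Section 2 contains the definitions and the dimension estimate. Section 3 treats $(VP_z)$. Section 4 treats $F(x)=-g(x)+D$ and gives the examples.

## 2 Preliminary results

Throughout, $X,Y,Z$ are separable Banach spaces, and $Y^+\ne Y$ is a closed convex cone with nonempty interior. No closedness or measurability is assumed of $f$, $C$ or $F$. We put

$$G=\{(x,z):x\in C,\ z\in F(x)\},\qquad E_z=\{x:(x,z)\in G\}.$$

A point $\bar x\in E_z$ is a local weak efficient solution of $(VP_z)$ if $f(x)-f(\bar x)\notin-\operatorname{Int}Y^+$ for all $x\in E_z$ near $\bar x$. We write $(-Y^+)^o$ for the cone of continuous functionals that are nonnegative on $Y^+$, and $s(\cdot,S)$ for the support function of $S$.

Fix $e\in\operatorname{Int}Y^+$ and $e^*\in(-Y^+)^o$ with $\langle e^*,e\rangle=1$. The *parameter space* is $T=\ker e^*\times Z$. Let

$$\pi(y,z)=(y-\langle e^*,y\rangle e,\ z)\in T,\qquad \xi(y)=\inf\{\alpha:y\in\alpha e-Y^+\}.$$

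The function $\xi$ is sublinear, Lipschitzian and nondecreasing. It satisfies $\xi(y+\alpha e)=\xi(y)+\alpha$, and it is negative exactly on $-\operatorname{Int}Y^+$. For $a=(u,z)\in T$ consider the scalarization of Pascoletti and Serafini [12],

$$(P_a):\qquad \text{Minimize }\xi(f(x)-u)\quad\text{subject to }x\in E_z .$$

Every local solution of $(P_a)$ is a local weak efficient solution of $(VP_z)$. Conversely, a local weak efficient solution $\bar x$ of $(VP_z)$ is a local solution of $(P_a)$ for $a=\pi(f(\bar x),z)$.

**Definition 2.1** Let $S$ be a subset of a Banach space, $p\in S$, and let $v$ be a direction. Consider the following conditions on a vector $w$, where $t_n,s_n>0$ and $t_n\to0$:

(a) $\operatorname{dist}(p+t_nw,S)=o(t_n)$;

(b) $\operatorname{dist}(p+t_nv+t_n^2w,S)=o(t_n^2)$;

(c) $\operatorname{dist}(p+t_nv+s_nw,S)=o(s_n)$, for sequences with $s_n/t_n\to0$ and $t_n^2/s_n\to0$.

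Requiring them for some choice of sequences defines the *contingent* sets $K(S,p)$, $K^2(S,p,v)$ and $K''(S,p,v)$. Requiring them for every choice defines the *adjacent* sets $k(S,p)$, $k^2(S,p,v)$ and $k''(S,p,v)$.

The derivatives $D^2_KF$ and $D''_KF$ are the multifunctions whose graphs are the sets $K^2$ and $K''$ of the graph of $F$.

As in [17], $f$ is *second-order Hadamard directionally differentiable* at $\bar x$ if the limits

$$df(\bar x;v)=\lim_{t\downarrow0,\,v'\to v}\frac{f(\bar x+tv')-f(\bar x)}t,$$

$$d^2f(\bar x;v,w)=\lim_{t\downarrow0,\,w'\to w}\frac{f(\bar x+tv+t^2w')-f(\bar x)-t\,df(\bar x;v)}{t^2}$$

exist for all $v,w$. The first limit with $v=0$ gives

$$\|f(x)-f(\bar x)\|=O(\|x-\bar x\|)\quad\text{as }x\to\bar x. \tag{1}$$

The mapping $f$ is *regular* at $\bar x$ if, for every $w$, we have $t^{-1}[f(x+tw')-f(x)]\to df(\bar x;w)$ as $(x,w',t)\to(\bar x,w,0^+)$.

The multifunction $F$ is *pseudo-Lipschitzian* at $(\bar x,z)$ if there is $\kappa$ such that $\operatorname{dist}(z',F(x'))\le\kappa\|x-x'\|$ for $x,x'$ near $\bar x$ and $z'\in F(x)$ near $z$. It is *directionally metrically regular* at $(\bar x,z)$ along $v$, with respect to $C$, if there are $\kappa,r>0$ such that

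$$\operatorname{dist}(x,E_{z'})\le\kappa\operatorname{dist}(z',F(x)) \tag{DMR}$$

whenever $x=\bar x+tv'\in C$, $0<t\le r$, $\|v'-v\|\le r$ and $\|z'-z\|\le r$.

Following [3], we call $(P_a)$ *calm* at a local solution $\bar x$ if there is $L$ such that

$$\xi(f(x)-u)+L\|z'-z\|\ge\xi(f(\bar x)-u)\quad\text{for all }(x,z')\in G\text{ near }(\bar x,z).$$

Calmness is automatic if $Z=\{0\}$. It also holds if $f$ is Lipschitzian near $\bar x$ and the constraint is metrically subregular, that is, $\operatorname{dist}(x,E_z)\le\kappa\operatorname{dist}(z,F(x))$ for $x\in C$ near $\bar x$.

A *null set* will mean a subset of an Aronszajn null set. Null sets form a $\sigma$-ideal, have empty interior, and are the Lebesgue null sets in finite dimensions. A real Lipschitzian function on a separable Banach space is Gâteaux differentiable outside a null set [2, Theorem 6.42].

We now turn to the combinatorial estimate. Let $h_1,\dots,h_m$ be the standard basis of $\mathbb Z^m$ and let $h_0=-(h_1+\dots+h_m)$.

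**Definition 2.2** A set $S\subset\mathbb Z^m$ is *acyclic* if there is $\tau:S\to\mathbb R$ such that $\tau(x+nh_i)>\tau(x)$ whenever $x,\,x+nh_i\in S$, $n\ge1$ and $0\le i\le m$.

**Lemma 2.1** *For every $m\ge1$ there are an integer $q\ge2$ and $c_m\in(0,1]$ such that every acyclic subset of $\{0,\dots,N-1\}^m$, with $N=q^k$, has at most $mN^{m-c_m}$ points. One can take $c_1=1$.*

*Proof* For $m=1$ an acyclic set has at most one point. Let $m\ge2$. We use Shannon entropy $H$ with natural logarithms, its chain rule, and Pinsker's inequality $\|p-p'\|_1^2\le2\,\mathrm{KL}(p\|p')$; see [4].

Let $Q$ be a lattice cube of side $N=q^k$ and let $S\subset Q$ be nonempty and acyclic. Let $x$ be uniformly distributed on $S$, and let $\ell_i$ be the line through $x$ with direction $h_i$. Put

$$\Phi(S,Q)=\mathbb E\left[\sum_{i=0}^m\log\frac{|Q\cap\ell_i|}{|S\cap\ell_i|}+2\log\frac{|S|}{\prod_{i=1}^m|S\cap\ell_i|}\right].$$

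We compare $\Phi(S,Q)$ with its average over the parts of two partitions. Parts are weighted by their share of $S$.

*Step 1: partition in space.* Suppose $k\ge1$. Cut $Q$ into $q^m$ equal subcubes, and let $\mathcal Q$ be the one containing $x$. For a line $\ell$ meeting $S$, let $p_\ell$ and $p'_\ell$ be the distributions among the subcubes of the uniform measures on $S\cap\ell$ and $Q\cap\ell$. Put

$$R=\sum_{i=0}^m\mathbb E\,\mathrm{KL}(p_{\ell_i}\|p'_{\ell_i}).$$

Direct subtraction gives

$$\Phi(S,Q)-\mathbb E\,\Phi(S\cap\mathcal Q,\mathcal Q)=R+2\Big[H(\mathcal Q)-\sum_{i=1}^mH(\mathcal Q\mid\ell_i)\Big]\ge R. \tag{2}$$

For the inequality, write $\mathcal Q=(\mathcal Q_1,\dots,\mathcal Q_m)$ in coordinates. For $i\ge1$ the line $\ell_i$ determines all $\mathcal Q_j$ with $j\ne i$. Hence $H(\mathcal Q\mid\ell_i)\le H(\mathcal Q_i\mid\mathcal Q_1,\dots,\mathcal Q_{i-1})$, and these terms sum to $H(\mathcal Q)$.

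*Step 2: partition by $\tau$.* Suppose $|S|\ge2$. Order $S$ by $\tau$, breaking ties arbitrarily. Let $S_+$ consist of the last $\lfloor|S|/2\rfloor$ points, and let $S_-=S\setminus S_+$. Let $\mathcal S$ be the part containing $x$. The share of $S_+$ lies in $[1/3,1/2]$, so $H(\mathcal S)>1/2$. Therefore

$$\begin{aligned}\Phi(S,Q)-\mathbb E\,\Phi(\mathcal S,Q)&=2H(\mathcal S)-H(\mathcal S\mid\ell_0)-3\sum_{i=1}^mH(\mathcal S\mid\ell_i)\\&\ge\frac12-3\sum_{i=1}^mH(\mathcal S\mid\ell_i).\end{aligned} \tag{3}$$

*Step 3: one of the two partitions is favourable.* We claim that there are $q$ and $\gamma\in(0,\log2)$, depending only on $m$, such that for $k\ge1$

$$R<\gamma\quad\Longrightarrow\quad |S|\ge2\ \text{ and }\ \sum_{i=1}^mH(\mathcal S\mid\ell_i)\le\frac16 . \tag{4}$$

A singleton has $R\ge\log q$. So it suffices to show that $H(\mathcal S\mid\ell_i)\to0$ for $i\ge1$ along every sequence of configurations with $|S|\ge2$, $q\to\infty$ and $R\to0$.

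Rescale $Q$ to $\{0,1/N,\dots,1-1/N\}^m$. Let $\omega(x)=\prod_j x_j^2(1-x_j)^2$ on $[0,1]^m$ and $\omega=0$ elsewhere. This function has a Lipschitzian gradient. If $\partial_i$ denotes the derivative along $h_i$, then $\sum_{i=0}^m\partial_i\omega=0$. Implied constants below depend only on $m$.

Let $\ell$ be a line with direction $h_i$ that meets $S$, oriented by $h_i$, and put $\lambda_\ell=|Q\cap\ell|/N\le1$. Let $\theta_\ell$ be the first point of $S_+$ on $\ell$. If there is none, let $\theta_\ell$ be the first lattice point of $\ell$ beyond $Q$. Let $\chi_\ell$ be the indicator of the points of $\ell$ from $\theta_\ell$ onwards. By acyclicity, $\chi_\ell=1_{S_+}$ on $S\cap\ell$.

Both $\omega$ and $\nabla\omega$ vanish at the first lattice point of $\ell$ beyond $Q$. Hence $\partial_i\omega=O(\lambda_\ell)$ on $Q\cap\ell$. Telescoping the relation $\partial_i\omega(x)=N[\omega(x+h_i/N)-\omega(x)]+O(1/N)$ shows that the mean of $\chi_\ell\partial_i\omega$ over $Q\cap\ell$ is

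$$-\omega(\theta_\ell)/\lambda_\ell+O(1/N).$$

The subcubes cut $Q\cap\ell$ into intervals of at most $N/q$ points. On an interval not containing $\theta_\ell$, the oscillation of $\chi_\ell\partial_i\omega$ is $O(1/q)$. The interval containing $\theta_\ell$, if there is one, has $p'_\ell$-mass at most $1/(q\lambda_\ell)$, and the oscillation on it is $O(\lambda_\ell)$. Since $N\ge q$, the mean of $\chi_\ell\partial_i\omega$ over $S\cap\ell$ is therefore

$$-\omega(\theta_\ell)/\lambda_\ell+O\big(\|p_\ell-p'_\ell\|_1+1/q\big).$$

Take $\ell=\ell_i$, average, and sum over $i$. The total equals $\mathbb E[1_{S_+}(x)\sum_i\partial_i\omega(x)]=0$. Pinsker's inequality and $\lambda_\ell\le1$ now give

$$\sum_{i=0}^m\mathbb E\,\omega(\theta_{\ell_i})=O(\sqrt R+1/q)\to0. \tag{5}$$

Fix $i\ge1$. The point $\theta_{\ell_i}$ has the same coordinates as $x$, except for the $i$th, which we call $t\in[0,1]$. The law of each $\mathcal Q_j$ is within $\sqrt{2R}$ of the uniform law. So each coordinate $x_j$ converges in law to the uniform distribution on $[0,1]$, and $\prod_{j\ne i}x_j^2(1-x_j)^2$ is bounded away from zero in probability. By (5), $t(1-t)\to0$ in probability.

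The proportion $\rho$ of $S_+$ in $S\cap\ell_i$ differs from $1-t$ by at most $\|p_{\ell_i}-p'_{\ell_i}\|_1+1/q$. Thus $\rho(1-\rho)\to0$ in probability. Since $H(\mathcal S\mid\ell_i)$ is the expected binary entropy of $\rho$, it tends to zero. This proves (4).

*Step 4: induction.* We show that $\Phi(S,Q)\ge\gamma k$, by induction on $k$ and, for fixed $k$, on $|S|$. For $k=0$ we have $\Phi=0$. For $k\ge1$, use (2) if $R\ge\gamma$, and use (3) and (4) otherwise.

Write $|S|=\delta N^m$. For $i\ge1$ there are $N^{m-1}$ lattice lines of direction $h_i$ meeting $Q$, and for $i=0$ there are at most $mN^{m-1}$. Since $\mathbb E\log|S\cap\ell_i|=\log|S|-H(\ell_i)$, we obtain

$$\gamma k\le\Phi(S,Q)\le(3m-1)\log(1/\delta)+\log m .$$

The lemma follows with $c_m=\gamma/((3m-1)\log q)$. □

For $A\subset\mathbb R^m$, $\varphi:A\to\mathbb R$ and $a\in A$, put

$$\overline D\varphi(a;h)=\inf_{\delta>0}\ \sup\Big\{\frac{\varphi(a')-\varphi(a)}s:\ 0<s\le\delta,\ a'\in A,\ \|a'-a-sh\|\le\delta s\Big\},$$

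with $\sup\emptyset=-\infty$.

**Proposition 2.1** *Let $\varphi:A\to\mathbb R$ be Lipschitzian. The set $B$ of points $a\in A$ at which $\overline D\varphi(a;\cdot)$ has no linear minorant has Hausdorff dimension at most $m-c_m$. For $m=1$ it is countable.*

*Proof* Let $a\in B$. The set $O=\{(h,\beta):\overline D\varphi(a;h)<\beta\}$ is an open cone containing $(0,1)$. If its convex hull were not $\mathbb R^{m+1}$, some linear functional would be positive on $O$, and this would give a linear minorant. By Carathéodory's theorem, $(0,-1)$ is therefore a sum of linearly independent elements of $O$.

If there are fewer than $m+1$ of them, replace one of them, $p$, by the two vectors $p/2\pm\eta$, where $\eta$ is small and outside their span. Repeat until there are $m+1$. After a small perturbation and rescaling we obtain linearly independent rational vectors $(h_i,\beta_i)\in O$, $0\le i\le m$, with

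$$\sum_ih_i=0,\qquad\sum_i\beta_i=-1.$$

Then $h_1,\dots,h_m$ is a basis. We use the coordinates and the maximum norm that it defines.

There is a linear function $l$ with $l(h_i)=\beta_i+1/(m+1)$ for all $0\le i\le m$. Put $\tau=l-\varphi$. By the definition of $O$, there is an integer $J\ge1$ such that, for every $i$,

$$a'\in A,\quad0<s\le1/J,\quad\|a'-a-sh_i\|\le s/J\quad\Longrightarrow\quad\tau(a')>\tau(a). \tag{6}$$

Hence $B$ is a countable union of sets $B'$, each contained in a half-open cube of side $1/J$, on each of which (6) holds with the same $h_i,\beta_i,J$.

Divide such a cube into $N^m$ cells, with $N=q^k$, and choose a point of $B'$ in every cell that meets $B'$. Sort these cells by the residues of their coordinates modulo $J$. Suppose that two cells of one class differ by $nh_i$ with $n\ge1$. Then $J\le n<N$, and their chosen points satisfy the hypothesis of (6) with $s=n/(JN)$. Each class is thus acyclic.

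By Lemma 2.1, $B'$ meets at most $J^m mN^{m-c_m}$ cells. This gives the dimension bound. For $m=1$ it shows that $B'$ is finite. □

## 3 Second-order optimality conditions in the general case

In this section a *solution pair* is a pair $(\bar x,a)$, with $a=(u,z)\in T$, such that $\bar x$ is a local solution of $(P_a)$ and $f$ is second-order Hadamard directionally differentiable at $\bar x$.

A direction $v$ is *critical* if $(v,0)\in K(G,(\bar x,z))$ and $df(\bar x;v)\in-Y^+$. This includes the critical directions of [17]. A critical direction $v$ is *admissible* if $(P_a)$ is calm at $\bar x$ or if (DMR) holds along $v$.

**Definition 3.1** A pair $(y^*,z^*)\in(-Y^+)^o\times Z^*$ with $\langle y^*,e\rangle=1$ is a *common multiplier* at $(\bar x,a)$ if the following hold for every admissible $v$:

(a) $\langle y^*,df(\bar x;v)\rangle=0$;

(b) $\langle y^*,d^2f(\bar x;v,w)\rangle\ge\langle z^*,\zeta\rangle$ for all $(w,\zeta)\in K^2(G,(\bar x,z),(v,0))$;

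(c) if $f$ is regular at $\bar x$, then $\langle y^*,df(\bar x;w)\rangle\ge\langle z^*,\zeta\rangle$ for all $(w,\zeta)\in K''(G,(\bar x,z),(v,0))$.

An *adjacent common multiplier* is defined in the same way, with $k,k^2,k''$ in place of $K,K^2,K''$, both here and in the definition of a critical direction.

If no direction is admissible, $(e^*,0)$ is trivially a common multiplier. We disregard such pairs in the proofs.

We call $(y,\zeta)\in Y\times Z$ a *test vector* at $(\bar x,a)$ if it has one of the following forms, with $v$ admissible:

- (T0) $y\in Y^+$ and $\zeta=0$;
- (T1) $y=df(\bar x;v)$ and $\zeta=0$;
- (T2) $y=d^2f(\bar x;v,w)$, with $(w,\zeta)$ as in (b);
- (T3) $y=df(\bar x;w)$, with $f$ regular at $\bar x$ and $(w,\zeta)$ as in (c).

*Adjacent test vectors* are defined with the adjacent sets.

**Lemma 3.1** *Suppose that $l\in T^*$ satisfies $l(\pi(y,\zeta))\le\langle e^*,y\rangle$ for all test vectors (respectively, all adjacent test vectors). Then there is a common multiplier (respectively, an adjacent common multiplier).*

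*Proof* Put $\langle y^*,y\rangle=\langle e^*,y\rangle-l(\pi(y,0))$ and $\langle z^*,\zeta\rangle=l(0,\zeta)$. Then $\langle y^*,e\rangle=1$, and $\langle y^*,y\rangle\ge\langle z^*,\zeta\rangle$ for all the test vectors considered. By (T0), $y^*\in(-Y^+)^o$. Together with (T1) and $df(\bar x;v)\in-Y^+$, this gives (a). The forms (T2) and (T3) give (b) and (c). □

**Lemma 3.2** *The solution pairs having an admissible direction can be divided into countably many classes with the following property. Let $A\subset T$ be the set of parameters occurring in a class. There is a Lipschitzian function $\varphi:A\to\mathbb R$ such that, for every pair $(\bar x,a)$ of the class and every test vector $(y,\zeta)$ at that pair, some positive sequence $s_n\to0$ satisfies*

$$a_n\in A,\quad a_n=a+s_n\pi(y,\zeta)+o(s_n)\quad\Longrightarrow\quad\limsup_n\frac{\varphi(a_n)-\varphi(a)}{s_n}\le\langle e^*,y\rangle. \tag{7}$$

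*For an adjacent test vector, (7) holds for every positive sequence $s_n\to0$.*

*Proof* *Step 1: the classes.* For $U$ in a countable base of open sets of $X$, let

$$\varphi_U(u,z)=\inf\{\xi(f(x)-u):x\in U\cap E_z\}.$$

For a solution pair $(\bar x,a)$, every sufficiently small $U\ni\bar x$ satisfies $\varphi_U(a)=\xi(f(\bar x)-u)$.

If the pair is calm, then, since $\xi$ is Lipschitzian, we can choose such a $U$ and an integer $L$ with

$$\varphi_U(a')\ge\varphi_U(a)-L\|a'-a\|\qquad\text{for }\|a'-a\|\le1/L. \tag{8}$$

If the pair is not calm, (DMR) holds along some critical $v$. Take $(x_n,z_n)\in G$ with $x_n=\bar x+t_nv_n$, $t_n\downarrow0$, $v_n\to v$ and $z_n\to z$. Applying (DMR) at $x_n$ and passing to the limit gives

$$\operatorname{dist}(\bar x,E_{z'})\le\kappa\|z'-z\|\qquad\text{for }z'\text{ near }z. \tag{9}$$

By (1) and (9), we can choose $U$ and an integer $L$ with

$$\varphi_U(a')\le\varphi_U(a)+L\|a'-a\|\qquad\text{for }\|a'-a\|\le1/L. \tag{10}$$

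Classify the pairs by whether they are calm, by $U$, by $L$, and by a set containing $a$ from a fixed countable cover of $T$ by sets of diameter at most $1/L$. In each class, (8) or (10) shows that $\varphi=\varphi_U|_A$ is $L$-Lipschitzian.

*Step 2: sequences attached to a test vector.* For every test vector $(y,\zeta)$ there are $s_n\to0^+$ and $(x_n,z_n)\in G$, with $x_n\to\bar x$ and $z_n=z+s_n\zeta+o(s_n)$, such that

$$x_n'=x_n+o(s_n)\quad\Longrightarrow\quad f(x_n')\in f(\bar x)+s_ny+o(s_n)-Y^+ . \tag{11}$$

We check the four forms.

For (T0), take $x_n=\bar x$ and $z_n=z$.

For (T1), take $s_n=t_n$ and $x_n=\bar x+t_nv+o(t_n)$ from the definition of a critical direction.

For (T2), take $s_n=t_n^2$ and $x_n=\bar x+t_nv+s_nw+o(s_n)$. Then

$$f(x_n')=f(\bar x)+t_n\,df(\bar x;v)+s_ny+o(s_n),$$

and $df(\bar x;v)\in-Y^+$.

For (T3), take $x_n$ of the same form, with $t_n,s_n$ as in Definition 2.1(c). The same expansion holds. Indeed, regularity gives $f(x_n')-f(\bar x+t_nv)=s_ny+o(s_n)$, while

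$$f(\bar x+t_nv)-f(\bar x)-t_n\,df(\bar x;v)=O(t_n^2)=o(s_n).$$

For an adjacent test vector the sequence $s_n$ may be prescribed. Take $t_n=s_n$, $s_n^{1/2}$ and $s_n^{2/3}$ in (T1), (T2) and (T3), respectively.

*Step 3: proof of (7).* Put $\beta=\langle e^*,y\rangle$ and write $a_n=(u_n,z_n')$. Then $u_n=u+s_n(y-\beta e)+o(s_n)$ and $z_n'=z_n+o(s_n)$. By (11) and the properties of $\xi$, every sequence $x_n'=x_n+o(s_n)$ satisfies

$$\xi(f(x_n')-u_n)\le\varphi(a)+s_n\beta+o(s_n). \tag{12}$$

Suppose first that the class consists of calm pairs. Taking $x_n'=x_n$ in (12) gives

$$\varphi_U(u_n,z_n)\le\varphi(a)+s_n\beta+o(s_n).$$

Inequality (8), applied at $a_n\in A$, gives $\varphi(a_n)\le\varphi_U(u_n,z_n)+L\|z_n-z_n'\|$ for large $n$. Hence (7) holds.

In the other classes, every admissible direction satisfies (DMR). Using (DMR) for (T1)–(T3), and (9) for (T0), we find $x_n'\in E_{z_n'}$ with $x_n'=x_n+o(s_n)$. For large $n$ we have $x_n'\in U$, so (12) gives (7). □

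We can now state the two main results.

**Theorem 3.1** *There is a null set $\mathcal N\subset T$ such that every solution pair $(\bar x,a)$ with $a\notin\mathcal N$ has a common multiplier.*

*Proof* Fix a class from Lemma 3.2, and extend $\varphi$ to a Lipschitzian function $\psi$ on $T$. Outside a null set, both $\psi$ and $\operatorname{dist}(\cdot,A)$ are Gâteaux differentiable. Let $(\bar x,a)$ belong to the class, with $a$ outside that set, and put $l=\psi'(a)$.

The function $\operatorname{dist}(\cdot,A)$ attains its minimum at $a$, so its derivative there is zero. Given a test vector $(y,\zeta)$ and its sequence $s_n$, there are therefore points $a_n\in A$ with $a_n=a+s_n\pi(y,\zeta)+o(s_n)$. Since $\psi$ is Lipschitzian, the quotient in (7) tends to $l(\pi(y,\zeta))$. Lemma 3.1 applies.

Let $\mathcal N$ be the union of the null sets of all classes. □

**Theorem 3.2** *Suppose that $m=\dim Y+\dim Z-1$ is finite and positive. There is a set $\mathcal N'\subset T$ with*

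$$\dim_H\mathcal N'\le m-c_m$$

*such that every solution pair $(\bar x,a)$ with $a\notin\mathcal N'$ has an adjacent common multiplier. Here $c_m>0$ is the constant of Lemma 2.1. For $m=1$ the set $\mathcal N'$ is countable.*

*Proof* Fix a class from Lemma 3.2. For an adjacent test vector $(y,\zeta)$, implication (7) holds for every sequence $s_n$. Hence

$$\overline D\varphi(a;\pi(y,\zeta))\le\langle e^*,y\rangle .$$

If $a$ is outside the set $B$ of Proposition 2.1, then $\overline D\varphi(a;\cdot)$ has a linear minorant $l$, and Lemma 3.1 applies. Let $\mathcal N'$ be the union of the sets $B$ of all classes. □

The following corollary is the rule of [17, Theorem 3.2] with its assumptions (i)–(iv) deleted and its quantifiers exchanged, outside the null set.

**Corollary 3.1** *Let $\bar x$ be a local weak efficient solution of $(VP_z)$ with $\pi(f(\bar x),z)\notin\mathcal N$. Suppose that $f$ is second-order Hadamard directionally differentiable at $\bar x$ and that $F$ is pseudo-Lipschitzian at $(\bar x,z)$.*

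*Then there is $(y^*,z^*)\in(-Y^+)^o\times Z^*$, with $y^*\ne0$, such that for every critical direction $v$ satisfying (DMR) we have $\langle y^*,df(\bar x;v)\rangle=0$ and*

$$\langle y^*,d^2f(\bar x;v,w)\rangle\ge\langle z^*,\zeta\rangle\quad\text{for all }w\in k^2(C,\bar x,v),\ \zeta\in D^2_KF((\bar x,z),(v,0))(w).$$

*If $f$ is regular at $\bar x$, the same multiplier satisfies*

$$\langle y^*,df(\bar x;w)\rangle\ge\langle z^*,\zeta\rangle\quad\text{for all }w\in k''(C,\bar x,v),\ \zeta\in D''_KF((\bar x,z),(v,0))(w).$$

*Proof* For $w,\zeta$ as in the first display, there are $t_n\downarrow0$, $w_n\to w$ and $\zeta_n\to\zeta$ with $z+t_n^2\zeta_n\in F(\bar x+t_nv+t_n^2w_n)$. Since $w\in k^2(C,\bar x,v)$, there are points $x_n\in C$ with $x_n=\bar x+t_nv+t_n^2w+o(t_n^2)$. The pseudo-Lipschitz property gives $\operatorname{dist}(z+t_n^2\zeta,F(x_n))=o(t_n^2)$.

Thus $(w,\zeta)\in K^2(G,(\bar x,z),(v,0))$. The asymptotic case is the same, with $s_n$ in place of $t_n^2$. Apply Theorem 3.1. □

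*Remark 3.1* By positive homogeneity, the two inequalities also give the projective inequality of [17, Theorem 3.4], with $y^*\ne0$; see Proposition 2.1, Remark 2.2 and Lemma 2.2 there.

*Remark 3.2* For a scalar objective the parameter is just $z$. At the other extreme, one may leave the constraint unperturbed, by replacing $C$ with $E_0$ and $Z$ with $\{0\}$. Every solution pair is then calm. Outside a null set of reference points, one $y^*$ satisfies $\langle y^*,d^2f(\bar x;v,w)\rangle\ge0$ for all critical $v$ and all $w\in K^2(E_0,\bar x,v)$.

For constraints of inequality type, admissibility can be dropped as well.

**Corollary 3.2** *Let $Y$ and $Z$ be finite dimensional. Suppose that $F(x)+Z^+\subset F(x)$ for all $x$, where $Z^+$ is a closed convex cone with nonempty interior. Then Theorems 3.1 and 3.2 remain true if Definition 3.1 is required for all critical directions and $\langle y^*,e\rangle=1$ is replaced by $(y^*,z^*)\ne(0,0)$.*

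*Proof* Consider the auxiliary problem of minimizing $\tilde f(x,z)=(f(x),z)$ over $G$ with respect to $Y^+\times Z^+$, with no inclusion constraint. We mark its objects with a tilde. Its parameter space has dimension $m$, and all its solution pairs are calm.

Let $(\bar x,(u,z))$ be a solution pair of the original problem. Put $\alpha=\xi(f(\bar x)-u)$ and $b=(u+\alpha e,z)$. If $(x,z')\in G$ and $\tilde\xi(\tilde f(x,z')-b)<0$, then $z\in z'+Z^+\subset F(x)$ and $\xi(f(x)-u)<\alpha$. This is impossible for $x$ near $\bar x$.

On the other hand, $\tilde\xi(\tilde f(\bar x,z)-b)\le0$. So $(\bar x,z)$ is a local solution of the auxiliary problem with parameter $\tilde a=b-\langle\tilde e^*,b\rangle\tilde e$. Moreover,

$$b=\tilde a+\tilde\varphi_U(\tilde a)\,\tilde e$$

for some $U$ in a countable base of $X\times Z$.

The function $\tilde\varphi_U$ is an infimum of uniformly Lipschitzian functions and is finite at $\tilde a$. Hence it is Lipschitzian. Thus $(u,z)=\pi(b)$ is the image of $\tilde a$ under one of countably many Lipschitzian maps between $m$-dimensional spaces. Such maps preserve null sets and countable sets, and they do not increase Hausdorff dimension.

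Outside the images of the auxiliary exceptional set, the auxiliary problem has a multiplier, which we write as $(y^*,-z^*)$. Its conditions along the directions $(v,0)$ are exactly (a)–(c). □

## 4 Second-order optimality conditions in the special case

Let $F(x)=-g(x)+D$, where $g:X\to Z$ and $D\subset Z$ is arbitrary. The constraint now reads $g(x)+z\in D$.

**Corollary 4.1** *Let $(\bar x,(u,z))$ be a calm solution pair with $(u,z)\notin\mathcal N$, and let $g$ be second-order Hadamard directionally differentiable at $\bar x$. There is $(y^*,z^*)\in(-Y^+)^o\times Z^*$, with $y^*\ne0$, such that*

$$\langle y^*,d^2f(\bar x;v,w)\rangle+\langle z^*,d^2g(\bar x;v,w)\rangle\ \ge\ s\big(z^*,K^2(D,g(\bar x)+z,dg(\bar x;v))\big)$$

*for all $v$ with $df(\bar x;v)\in-Y^+$ and all $w\in k^2(C,\bar x,v)$. If $1\le m<\infty$, the same holds outside $\mathcal N'$ with $k^2(D,\cdot,\cdot)$ in place of $K^2(D,\cdot,\cdot)$.*

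*Proof* Let $p\in K^2(D,g(\bar x)+z,dg(\bar x;v))$. Choose $t_n\downarrow0$ and points

$$d_n=g(\bar x)+z+t_n\,dg(\bar x;v)+t_n^2p+o(t_n^2)\in D,\qquad x_n=\bar x+t_nv+t_n^2w+o(t_n^2)\in C.$$

Then $(x_n,d_n-g(x_n))\in G$, and

$$d_n-g(x_n)=z+t_n^2\big(p-d^2g(\bar x;v,w)\big)+o(t_n^2).$$

So $v$ is critical, and Definition 3.1(b) applies to $(w,\,p-d^2g(\bar x;v,w))$. Take the supremum over $p$. In the adjacent case the sequence $t_n$ is arbitrary, and Theorem 3.2 applies. □

Thus, for nonexceptional parameters, calmness alone gives the full support function, which [7] obtains under nondegeneracy.

The next result bounds the exceptional set from below. It has no inclusion constraint, so all its solution pairs are calm. The polynomial is modelled on Kupka's example [11].

**Theorem 4.1** *Let $m\ge2$, $\eta>0$, $Y=\mathbb R^{m+1}$, $Y^+=\mathbb R^{m+1}_+$ and $Z=\{0\}$. There are a compact convex subset $C$ of a separable Hilbert space and a continuous polynomial $f$ of degree four with the following property. The set of parameters $a$ for which $(P_a)$ has a global solution without an adjacent common multiplier has Hausdorff dimension greater than $m-1/m-\eta$.*

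*Proof* Index the coordinates by $0,\dots,m$, with unit vectors $e_0,\dots,e_m$, and let $\mathbf 1=(1,\dots,1)$. Write $\operatorname{osc}$ for the maximum minus the minimum.

*Step 1: a product of Cantor sets.* Let $M$ be a large power of $2$, and let $\gamma=cM^{-1/(m-1)}/\log M$, where $c>0$ is small and depends only on $m$. There are $\alpha_0,\dots,\alpha_m\in[1,2]$ such that

$$\operatorname{osc}_{j\ne r}(n_j\alpha_j)\ge\gamma \tag{13}$$

for every $r$ and every nonzero integer vector $(n_j)_{j\ne r}$ with $|n_j|<M$.

To see this, note that (13) is clear if some $n_j$ is zero. For the other vectors, choose the $\alpha_j$ independently and uniformly, and condition on one $\alpha_{j_0}$ with $j_0\ne r$. The probability of failure is at most $\prod_{j\ne r,j_0}2\gamma/|n_j|$. Summing over $r$ and the vectors gives at most

$$2(m+1)M\,[4\gamma(1+\log M)]^{m-1}<1.$$

Put $b=10M/\gamma$ and

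$$\Gamma=\Big\{\sum_{k\ge1}i_kb^{-k}:\ i_k\in\{0,\dots,M-1\}\Big\},\qquad A=\prod_{j=0}^m\alpha_j\Gamma .$$

By the dimension formula for separated self-similar sets and the product inequality [6],

$$\dim_HA\ge(m+1)\frac{\log M}{\log b}.$$

The right side tends to $(m+1)(m-1)/m=m-1/m$ as $M\to\infty$. Fix $M$ so that it exceeds $m-1/m-\eta$.

Let $p\in A-A+\mathbb Re_r$. If $(p_j)_{j\ne r}\ne0$, let $k$ be the first level at which the digits of the two points of $A$ differ in some coordinate $j\ne r$. The later levels contribute at most $\gamma b^{-k}/4$ to each such coordinate. By (13), $\operatorname{osc}_{j\ne r}p_j\ge\gamma b^{-k}/2$, while $\max_{j\ne r}|p_j|\le3Mb^{-k}$. So in all cases

$$\operatorname{osc}_{j\ne r}p_j\ge\frac{\gamma}{6M}\max_{j\ne r}|p_j| . \tag{14}$$

*Step 2: efficient values.* Let $\mu(p)$ be the mean of the coordinates of $p$, and put

$$\Lambda p=p-(1+\varepsilon)\mu(p)\mathbf 1 .$$

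For $\varepsilon>0$ this map is invertible, and $\Lambda\mathbf 1=-\varepsilon\mathbf 1$.

If $\Lambda p\in-\operatorname{Int}Y^+$, then $\mu(p)>0$ and every coordinate of $p$ lies between $(1-m\varepsilon)\mu(p)$ and $(1+\varepsilon)\mu(p)$. For small $\varepsilon$ this contradicts (14). Fix such an $\varepsilon$. Then

$$y'-y+t\Lambda e_r\notin-\operatorname{Int}Y^+\qquad\text{for all }y,y'\in\Lambda A,\ t\in\mathbb R,\ 0\le r\le m. \tag{15}$$

In particular $\xi(\pm(y'-y))\ge0$. Writing $y'-y=h+\beta e$ with $h\in\ker e^*$, we get $|\beta|\le\max\{\xi(h),\xi(-h)\}$. So $y\mapsto\pi(y,0)$ is bi-Lipschitzian on $\Lambda A$, and the image of $\Lambda A$ has the same dimension as $A$.

*Step 3: the problem.* Writing the digits in binary gives

$$\Lambda A=\Big\{\sum_{n\ge1}\epsilon_n y_n:\ \epsilon_n\in\{0,1\}\Big\},$$

where the vectors $y_n\in Y$ decay geometrically. Let $X=\ell^2\times\mathbb R^{m+1}$ and

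$$C=\{x\in\ell^2:0\le nx_n\le1\text{ for all }n\}\times[0,1]^{m+1}.$$

With $\chi(t)=3t^2-2t^3$ and $L=\max_r\|\Lambda e_r\|_\infty$, define

$$\begin{aligned}f(x,\sigma)={}&\sum_n\chi(nx_n)\,y_n+\sum_r\sigma_r^2\,\Lambda e_r\\&+\Big[12\sum_n\|y_n\|_\infty(nx_n)^2(1-nx_n)^2+L\sum_{r<j}\sigma_r\sigma_j\Big]\mathbf 1 .\end{aligned}$$

This is a continuous polynomial of degree four.

Let $(x,\sigma)\in C$, and let $\epsilon_n\in\{0,1\}$ be nearest to $nx_n$. Then $|\chi(nx_n)-\epsilon_n|\le12(nx_n)^2(1-nx_n)^2$. If $\sigma_r$ is a largest coordinate of $\sigma$, then $\sigma_j^2\Lambda e_j+L\sigma_r\sigma_j\mathbf 1\in Y^+$ for $j\ne r$. Consequently

$$f(x,\sigma)\in\Lambda A+\sigma_r^2\Lambda e_r+Y^+ .$$

By (15), every point $\bar x=((\epsilon_n/n)_n,0)$ with $\epsilon_n\in\{0,1\}$ is a global weak efficient solution. The values of these points fill $\Lambda A$.

At such a point the directions $v_r=(0,e_r)$ satisfy

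$$df(\bar x;v_r)=0,\qquad 0\in k^2(C,\bar x,v_r),\qquad d^2f(\bar x;v_r,0)=\Lambda e_r.$$

An adjacent common multiplier would give $0\le\sum_r\langle y^*,\Lambda e_r\rangle=-\varepsilon\langle y^*,\mathbf 1\rangle<0$, which is impossible. □

The best constant in Theorem 3.2 therefore lies in $(0,1/m]$, and it equals $1$ for $m=1$. We do not know whether it equals $1/m$ for $m\ge2$.

The last two examples concern the other hypotheses.

*Example 4.1* (For contingent sets, any null subset of the line can be exceptional.) Let $\mathcal E\subset\mathbb R$ be Lebesgue null. Choose decreasing open sets $O_n\supset\mathcal E$ with $|O_n|\le1/n$, such that $|O_{n+1}\cap I|\le|I|/n$ for every interval $I$ that lies in a component of $O_n$ and shares an endpoint with it. This is done by covering $\mathcal E$ thinly in each interval of a Whitney decomposition of $O_n$.

Let $\omega$ be Lipschitzian, with derivative $1$ almost everywhere on $O_n\setminus O_{n+1}$ for odd $n$, and derivative $2$ almost everywhere else. At every point of $\mathcal E$, some right difference quotients of $\omega$ tend to $1$ and some left difference quotients tend to $2$.

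Take $X=Y=Z=C=\mathbb R$, $Y^+=\mathbb R_+$, $f(x)=x$ and $F(x)=\{\omega^{-1}(x)\}$. This multifunction is Lipschitzian and metrically regular, and $\omega(z)$ is the only feasible point of $(VP_z)$. For $z\in\mathcal E$ and $v=0$, the set in Definition 3.1(b) contains $(1,1)$ and $(-2,-1)$. Hence $2y^*\le z^*\le y^*$, and no common multiplier exists.

*Example 4.2* (Admissibility cannot be omitted from Theorem 3.1.) Let $\mathcal E\subset[0,1]$ be the Cantor set of positive measure obtained by removing middle intervals of length $4^{-n}$ at stage $n$. Take $Y=Z=\mathbb R$, $Y^+=\mathbb R_+$ and

$$C=\{x\in\mathbb R^2:x_2\ge-\operatorname{dist}(x_1,\mathcal E)^{1/3}\},\qquad f(x)=x_2,\qquad F(x)=\{x_1\}.$$

For $z\in\mathcal E$ the point $(z,0)$ is a solution of $(VP_z)$. Some gap of stage $n$ has its midpoint within $2^{1-n}$ of $z$, and there $C$ reaches the depth $(4^{-n}/2)^{1/3}$. So $((0,-1),0)$ belongs to the contingent cone of $G$ at $((z,0),z)$. For the critical direction $v=0$, condition (b) then forces $y^*=0$, for every $z\in\mathcal E$.
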